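# Discrete Flow Matching: Computational Barriers Between Tractable Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Flow Matching (DFM) connects a source $\mu_0$ to a target $\mu_1$ on $\mathbb Z_m^d$ through the Markovian projection of a mixture of random-walk bridges. Its convergence theory now rests on one assumption: a network approximates the score of this projection. We show that the projection can be intractable even when both endpoints are easy. We construct $\mu_0$ and $\mu_1$ that are products of independent tiles of polylogarithmic size and have polynomial-time diffusion scores. Assuming the worst-case hardness of lattice problems, we prove three results about them. For the independent coupling, the input–output law of exact DFM is at total variation distance $1-o(1)$ from that of every polynomial-size algorithm. For the independent coupling and all minibatch couplings of polynomial batch size, no efficient Markov sampler with bounded rates follows the interpolating marginals. For the same couplings, every polynomial-size network has approximation error at least $d^{1-\varepsilon}$. We also determine how much reference noise removes the last barrier: it persists up to the level at which DFM reduces to a diffusion model.

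## 1 Introduction

Diffusion models generate data by reversing a noising process, so they start from noise. Flow Matching [Lip+23, ABV23] and its discrete version [Gat+24] allow any source distribution. This freedom is what makes them suitable for translating one data distribution into another.

The construction has two steps. First, a pair $(X_0,X_1)$ is drawn from a coupling of $\mu_0$ and $\mu_1$ and joined by a bridge of a reference process. The usual couplings are the independent one and those obtained by matching within a minibatch [Poo+23, Ton+24]. Second, this interpolant is replaced by a Markov process with the same marginals, whose rates are learned by regression. The joint law of the two endpoints of this Markov process is the translation that the model learns. It is also the first iterate of Iterative Markovian Fitting [SDCD23].

Pham, Conforti, Ren and Durmus [PCRD26] proved that polynomially many steps simulate DFM on $\mathbb Z_m^d$ for every coupling, assuming only a small approximation error; see also [Wan+26]. Whether DFM is efficient therefore depends on the size of the network that this assumption requires. This raises a basic question: *if the source and the target are both easy for diffusion models, is the flow between them easy?* The same authors note that the DFM score lacks the transitivity identity of diffusion scores, which complicates their analysis. We show that this difference conceals a computational barrier.

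**Our contribution.** We work with both reference walks of [PCRD26] and any fixed vocabulary size $m\ge2$. Our source and target are each a product of small independent tiles. Under a standard lattice assumption we prove the following.

- The translation defined by exact DFM cannot be reproduced by any efficient algorithm, whether or not that algorithm simulates a flow (Theorem 1).
- The interpolating marginals cannot be followed by any efficient Markov sampler with bounded rates, whatever loss was used to train it (Theorem 2).
- The approximation assumption fails for every polynomial-size network. If the reference walk has spectral gap $\gamma$ and runs for time $T$, the error is at least $d^{1-\varepsilon}e^{-\gamma T}$ whenever this quantity is at least $1$. The diffusion score of the target always achieves $O(de^{-\gamma T})$ (Theorem 3).

A different coupling of the same marginals has an efficient score (Proposition 1). Section 4 compares these results with earlier work.

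**Notation.** We write $[n]=\{1,\dots,n\}$, and total variation takes values in $[0,1]$. Limits are taken as $d\to\infty$. The constants $c,C>0$ may depend on $m$ and other fixed parameters, but not on $d$ or $T$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $d^{-\omega(1)}$. A map is *efficient* if it is computed by a randomized circuit of size $d^{O(1)}$. Real constants are rounded to polynomially many bits, at negligible cost. Two laws are *indistinguishable* if every efficient test has negligible advantage.

## 2 Discrete Flow Matching

### 2.1 The interpolant and its Markovian projection

**Reference walks.** The reference generator $q$ moves the $d$ coordinates independently on $\mathbb Z_m$. The uniform random walk (URW) jumps to each other symbol at rate $1/m$. The nearest-neighbor random walk (NNRW) makes each of the moves $\pm1$ at rate $1/2$. We write $x\sim y$ if $q(x,y)>0$.

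Let $p_s$ be the one-coordinate transition kernel and $\gamma$ its spectral gap. Thus $\gamma=1$ for the URW and $\gamma=1-\cos(2\pi/m)$ for the NNRW. We use the generator $Tq$ with $T\ge1$. The model of [PCRD26] is $T=1$.

**Interpolant.** Draw $(X_0,X_1)$ from a coupling $\pi$ and join the two points by a reference bridge $(X^{\mathrm I}_t)_{t\in[0,1]}$. Given the endpoints, the coordinates of $X_t^{\mathrm I}$ are independent, with laws $K_t(\cdot|X_0^i,X_1^i)$, where
$$K_t(z|a,b)=\frac{p_{tT}(a,z)\,p_{(1-t)T}(z,b)}{p_T(a,b)}. \tag{1}$$
We denote the law of $X_t^{\mathrm I}$ by $\mu_t$.

**Markovian projection.** For $x\sim y$ differing in coordinate $i$, the score is
$$u_t^{\mathrm M}(x,y)=\mathbb E\left[\frac{p_{(1-t)T}(y^i,X_1^i)}{p_{(1-t)T}(x^i,X_1^i)}\,\middle|\,X^{\mathrm I}_t=x\right]. \tag{2}$$
The Markov chain $X^{\mathrm M}$ with initial law $\mu_0$ and rates $Tq\,u_t^{\mathrm M}$ has marginals $\mu_t$ [PCRD26, Theorem 1].

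### 2.2 Efficient generative processes

**Approximation error.** An *efficient network* is a family of positive functions $\hat u_t(x,y)$, each computed by a circuit whose size is bounded by one polynomial in $d$. The circuits may depend arbitrarily on $t$ and $\pi$, so training time and data are unlimited. With $\varphi(a)=a\log a-a+1$, set
$$\ell_t(\hat u)=\mathbb E\sum_{y\sim X_t^{\mathrm I}}\Big(Tq\,\hat u_t\,\varphi\big(u_t^{\mathrm M}/\hat u_t\big)\Big)(X_t^{\mathrm I},y),\qquad \mathcal L(\hat u)=\int_0^1\ell_t(\hat u)\,\mathrm dt .$$
The assumption of [PCRD26] requires in particular that the grid sum $\sum_k(t_{k+1}-t_k)\ell_{t_k}(\hat u)$ be small.

**Samplers.** A Markov kernel $\Phi$ from time $t$ to time $t'$ has *speed* $\Lambda$ if, from every state and for every set $J$ of coordinates, the number of changes in $J$ is stochastically dominated by a Poisson variable of mean $\Lambda|J|(t'-t)$. This holds whenever each coordinate jumps at rate at most $\Lambda$. For $T=1$ the true rates are bounded on $[0,3/4]$. There, the sampler of [PCRD26] has constant speed once its scores are clipped to the range of (2).

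**Tractable laws.** A law $\mu$ is *tractable* if, for any weights $f_i$, the one-coordinate marginals of the law proportional to $\mu(x)\prod_if_i(x^i)$ are computable in polynomial time. Such a law has exact polynomial-time scores for uniform, masked and nearest-neighbor diffusion, and autoregressive conditionals in every order.

**Weak couplings.** A coupling is *weak* if $\mathrm{KL}(\pi|\mu_0\otimes\mu_1)=O(\log d)$. A coupling that selects its pair by any rule from $b$ source samples and $b$ target samples, all independent, satisfies $\pi\le b^2\mu_0\otimes\mu_1$. Every minibatch coupling of polynomial batch size is therefore weak.

## 3 Main Results

### 3.1 Computational barriers for DFM

Let $Q=Q(n)$ be a prime in $[n^2,2n^2]$ and let $M=\lfloor n\log_2Q\rfloor-1$. Our only assumption is the hardness of the Short Integer Solution problem.

**H1 (SIS).** *For $A$ uniform in $\mathbb Z_Q^{n\times(M+2)}$, every circuit family of size $n^{O(1)}$ finds a nonzero $z\in\{-1,0,1\}^{M+2}$ with $Az=0$ with probability $n^{-\omega(1)}$.*

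H1 holds unless polynomial-size circuits approximate the shortest independent vectors problem within a factor $\tilde O(n)$ on all $n$-dimensional lattices, for infinitely many $n$ [Ajt96, MR07, GPV08].

Fix $m\ge2$, either walk, and $\varepsilon\in(0,1)$. For large $d$ and $T\ge1$ with $e^{\gamma T}\le d^{1-\varepsilon}$, Section 3.2 constructs explicit tractable laws $\mu_0,\mu_1$ supported on $\{0,1\}^d$. **For $T=1$, each is a product of independent tiles of $O(\log^5d)$ coordinates.** All statements except Theorem 3(ii) concern this pair.

**Theorem 1 (The translation is intractable).** *Assume H1. Let $T=1$, $\pi=\mu_0\otimes\mu_1$ and $t\in[3/4,1]$. For every efficient randomized map $\mathcal A$, with $X_0\sim\mu_0$,*
$$\big\|\mathrm{Law}(X_0^{\mathrm M},X_t^{\mathrm M})-\mathrm{Law}(X_0,\mathcal A(X_0))\big\|_{\mathrm{TV}}\longrightarrow1 .$$

The map $\mathcal A$ is otherwise unrestricted, so the theorem covers all discretizations, samplers with memory and distilled one-step models. One might ask only for the marginals, as the early-stopped guarantees do. They are also out of reach.

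**Theorem 2 (The path cannot be followed).** *Assume H1. Let $T=1$ and let $\pi$ be weak. For every $\Lambda>0$ there is $\delta>0$ with the following property. Let $|t-\frac12|\le\frac1d$ and $t'\in[\frac12+\frac\delta2,\frac12+\delta]$. Every efficient kernel $\Phi$ of speed $\Lambda$ from $t$ to $t'$ and every law $\hat\mu$ satisfy*
$$\|\hat\mu-\mu_t\|_{\mathrm{TV}}+\|\hat\mu\Phi-\mu_{t'}\|_{\mathrm{TV}}\ge1-o(1).$$

Theorem 2 does not involve the score. It rules out other generators for the same marginals, including those with correctors of bounded rate. Its proof also applies to the noiseless path $K_t=(1-t)\delta_a+t\delta_b$ of [Gat+24].

**Theorem 3 (Sharp approximation barrier).**

*(i) Assume H1. Let $e^{\gamma T}\le d^{1-\varepsilon}$ and let $\pi$ be weak. Every efficient network satisfies, for large $d$,*
$$\mathcal L(\hat u)\ge d^{1-\varepsilon}e^{-\gamma T}.$$
*The same bound holds for the grid sum on any grid of mesh at most $d^{-\varepsilon}$ that covers $[0,3/4]$.*

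*(ii) For arbitrary $\mu_0,\mu_1$, any coupling and any $T\ge1$, the diffusion score of the target,*
$$u_t^{\mathrm D}(x,y)=\frac{\mu_1p^{\otimes d}_{(1-t)T}(y)}{\mu_1p^{\otimes d}_{(1-t)T}(x)},$$
*satisfies $\mathcal L(u^{\mathrm D})\le Cde^{-\gamma T}$.*

There is thus a threshold at $T=\gamma^{-1}\log d$. Above it, the DFM score is asymptotically the diffusion score, whatever the source and the coupling. Below it, there are tractable endpoints for which no efficient network improves on the bound in (ii) by more than a factor $O(d^\varepsilon)$.

The restriction to weak couplings cannot be dropped.

**Proposition 1 (A tractable coupling).** *Let $T=1$. The same marginals have an efficiently samplable coupling and an efficient network with $\ell_t(\hat u)\le(1-t)^{-3}\,\mathrm{negl}$ for all $t\in(0,1)$.*

**Remark 1.** For the independent coupling, the posterior of $(X_0,X_1)$ given $X_t^{\mathrm I}$ would factorize without the denominator of (1). The score would then be transitive and computable tile by tile. It is also computable if the network receives $X_0$, as in [DLC+23]. The barrier is created by the Markovian projection.

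### 3.2 Proposed methodology: a sketch of proof

**Midpoint symmetry.** Since $p_s$ is symmetric,
$$K_{1/2}(\cdot|0,1)=K_{1/2}(\cdot|1,0). \tag{3}$$
For binary endpoints, the midpoint therefore depends on $(X_0,X_1)$ only through the integer sum $X_0+X_1$. We choose two overlapping tilings for which this sum evaluates Ajtai's hash function and hides its input.

**The hash function.** Let $n=\lceil d^{\varepsilon/10}\rceil$. Take $A\in\mathbb Z_Q^{n\times(M+1)}$ and $e\in\{0,1\}^{M+1}$ independent and uniform, with columns indexed by $0,\dots,M$. Put
$$H=Ae,\qquad \zeta=2^M/Q^n\in(\tfrac14,\tfrac12],\qquad \mathcal N=\#\{\tilde e\in\{0,1\}^{M+1}:A\tilde e=H,\ \tilde e_0\ne e_0\}.$$

**Lemma 1.** *Assume H1.*

*(i) $\mathbb E\mathcal N=\zeta$, $\mathrm{Var}\,\mathcal N\le\zeta$, and $\mathbb E\,\mathrm{Var}(e_0|A,H)\ge1/100$.*

*(ii) $(A,e_0,H)$ is indistinguishable from $(A,e_0,U)$, where $U$ is independent and uniform in $\mathbb Z_Q^n$.*

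*(iii) $\mathbb E[f(A,e)(\mathcal N-\zeta)]$ is negligible for every efficient $f$ with values in $\{0,1\}$.*

**Construction.** There are three layers.

*Wires.* For $i\in[n]$ and $0\le j\le M$, let $v_{ij},w_{ij}$ be independent and uniform in $\mathbb Z_Q$, except that $w_{i0}=0$. Set also $v_{0j}=e_j$ and $w_{i,M+1}=0$. Attach three *wires* to each $(i,j)$, each with two *ports*. In the source, the ports of these wires carry the values
$$(A_{ij},\,0),\qquad(v_{i-1,j},\,-v_{ij}),\qquad(w_{ij}+A_{ij}v_{ij},\,-w_{i,j+1}). \tag{4}$$
In the target, each wire carries $(\tau,-\tau)$ with its own uniform $\tau\in\mathbb Z_Q$.

*Bits.* Let $g\in\mathbb Z_Q^N$ list each of $1,2,4,\dots,2^{\lceil\log_2Q\rceil}$ exactly $\lceil\log^2n\rceil$ times, followed by $\lceil\log_2Q\rceil$ zeros. The zeros are used only in Proposition 1. A port with value $z$ is written as $\mathrm{Enc}(z)$, an independent uniform element of $\{a\in\{0,1\}^N:\langle g,a\rangle=z\}$. Add one more bit, the *probe* $\star$. It equals $e_0$ in the source and is a fresh fair bit in the target. This defines a source string $\alpha\sim\nu_0$ and a target string $\beta\sim\nu_1$ in $\{0,1\}^B$, where $B=O(n^2\log^4n)$. We write $\Sigma=\alpha+\beta\in\{0,1,2\}^B$.

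*Coordinates.* Repeat each bit on a *block* of $L=\lceil e^{\gamma T}\log^2n\rceil$ coordinates. This gives a *copy* with $d_0=BL$ coordinates. The laws $\mu_0,\mu_1$ consist of $R=\lfloor d/d_0\rfloor$ independent copies, padded with zeros. For large $d$,
$$d_0\le n^3e^{\gamma T},\qquad R\ge de^{-\gamma T}/n^3\ge n. \tag{5}$$

Each source port is constant, or depends on a single triple $(A_{ij},v_{ij},w_{ij})$, or depends on a single bit $e_j$. Grouping ports accordingly, with the probe in the group of $e_0$, gives independent tiles of at most five ports. The target tiles are the wires and the probe. Each tile is a mixture of at most $Q^3$ laws with independent ports. Each port is a hidden Markov chain whose state is a partial sum in $\mathbb Z_Q$. Both marginals are therefore tractable by dynamic programming.

**Lemma 2 (What the sum reveals).** *On the support of $\nu_0\otimes\nu_1$, the pair $(A,H)$ is an efficient function of $\Sigma$. Conversely, there is an efficient randomized map $\mathrm{Sim}$ such that, under $\nu_0\otimes\nu_1$ and given any $(A,e,\beta_\star)$, the law of $\Sigma$ is within negligible total variation of that of $\mathrm{Sim}(A,H,e_0+\beta_\star)$.*

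**Reading the state.** Let $\chi=\mathbf 1_{\{1\}}-\mathbf 1_{\{0\}}$ on $\mathbb Z_m$, and let $\kappa>0$ be its mean under $K_{1/2}(\cdot|1,1)$. Let $\bar\chi_k(x)$ be the average of $\chi$ over block $k$ of a copy. Define $\mathrm{bit}(x)_k=\mathbf 1\{\bar\chi_k(x)>0\}$. Define $\mathrm{sum}(x)_k$ as the $j\in\{0,1,2\}$ for which $(j-1)\kappa$ is closest to $\bar\chi_k(x)$.

**Lemma 3 (Readouts).** *There is a constant $\delta_0\in(0,\frac14]$ such that, given any $(\alpha,\beta)$ and $t$, the following hold except with negligible probability, uniformly in $t$.*

*(i) If $T|t-\frac12|\le\delta_0$, then $|\bar\chi_k(X_t^{\mathrm I})-(\Sigma_k-1)\kappa|\le\kappa/4$ for all $k$. In particular $\mathrm{sum}(X_t^{\mathrm I})=\Sigma$.*

*(ii) If $T=1$ and $\delta>0$ is fixed, then $\mathrm{bit}(X_t^{\mathrm I})$ equals $\alpha$ when $t\le\frac12-\delta$ and equals $\beta$ when $t\ge\frac12+\delta$.*

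*(iii) In these cases, altering any one coordinate leaves the readout unchanged.*

So the input $e$ is hidden at time $1/2$ and readable shortly afterwards. A sampler that follows the marginals must find a preimage of $H$, which gives Theorem 2. The score at the probe predicts $e_0$, which gives Theorem 3(i).

**Noise forces forgetting.** Theorem 1 needs more, because the marginals do not determine what $X^{\mathrm M}$ remembers across the midpoint. The process could store $e$ in the fluctuations of its state. A Poincaré inequality shows that it cannot do so perfectly.

**Lemma 4 (Forgetting).** *Let $T=1$, and let $X^{\mathrm M}$ be the projection of one copy under the independent coupling. Put*
$$\alpha^-=\mathrm{bit}(X_0^{\mathrm M}),\quad\beta^+=\mathrm{bit}(X_1^{\mathrm M}),\quad\beta^-=\mathrm{sum}(X_{1/2}^{\mathrm M})-\alpha^-,\quad\alpha^+=\mathrm{sum}(X_{1/2}^{\mathrm M})-\beta^+ .$$
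*Both $(\alpha^-,\beta^-)$ and $(\alpha^+,\beta^+)$ have law $\nu_0\otimes\nu_1$ up to negligible total variation. Except with negligible probability, $\mathrm{bit}(X_t^{\mathrm M})=\beta^+$ for all $t\ge3/4$. Moreover,*
$$\mathbb P(\alpha^+_\star\ne\alpha_\star^-)\ge c/d_0 .$$

Such a flip requires $\mathcal N\ge1$, and it makes the output probe equal to the input probe. The output of DFM is therefore correlated with the existence of a second preimage. By Lemma 1(iii), no efficient map has this correlation. The complete proofs are in Appendix B.

## 4 Related works

**Discrete diffusion and Discrete Flow Matching.** The guarantees of [PCRD26, Wan+26] for DFM and of [DHW26] for diffusion count sampling steps, given an accurate network. Chen and Wang [CW26] separate diffusion paradigms by their numbers of oracle queries. Our results concern whether an accurate network of polynomial size exists. Theorem 3(ii) is elementary, and is in the spirit of Mulcahy's comparison of large-temperature Schrödinger bridges with noising followed by denoising [Mul26].

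**Computational barriers.** Ghio et al. [GDKZ24] and Montanari and Vu [MV25] study targets whose denoising problem is conjectured to be hard. Gupta et al. [GJP+24] build a prior that contains a one-way function and for which posterior sampling is hard. In these works the hard problem is encoded in one data distribution. Here each distribution splits into small independent pieces, and hardness appears only when the two are interpolated. To our knowledge, no such barrier was known for Flow Matching. Table 1 summarizes the comparison.

| Reference | Data distribution | Assumption | What is intractable |
|---|---|---|---|
| [MV25] | Sparse low-rank matrices | Information–computation gap | The diffusion drift |
| [GJP+24] | Encodes a one-way function | One-way functions | Posterior sampling |
| **Theorem 1** | Two products of small tiles | Worst-case lattice problems | The input–output law of DFM |
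| **Theorems 2 and 3** ($T=1$) | The same pair | The same | The marginal path and the score |

**Table 1:** Computational barriers for diffusion and flow models.

**Cryptographic ingredients.** The masks in (4) follow the local randomized encodings of [AIK06]. Hiding a value by mixing its shares with another party's shares is an idea from [IKOS06], and encodings that reveal only a sum are studied in [HIKR23]. Lemma 1(iii) is a form of decisional second-preimage resistance [BH19].

## 5 Conclusion and Limitations

Tractability of the source and the target does not imply tractability of the flow between them. For the couplings most used in practice, the remaining assumption of DFM convergence theory can fail for all polynomial-size networks. For the independent coupling, the translation itself can be intractable. In our example the barrier is removed by conditioning on the source, by a suitable coupling, or by enough noise to recover a diffusion model.

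The lower bounds are conditional on H1 and concern a constructed pair. They do not prevent a model from leaving the interpolating path and still reaching $\mu_1$, which is easy to sample. We have not proved Theorem 1 for minibatch couplings, and we do not know whether tiles of constant size suffice under H1.

## References

- [ABV23] M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.
- [AIK06] B. Applebaum, Y. Ishai, E. Kushilevitz. Cryptography in NC⁰. *SIAM J. Comput.*, 2006.
- [Ajt96] M. Ajtai. Generating hard instances of lattice problems. STOC 1996.
- [BH19] D. J. Bernstein, A. Hülsing. Decisional second-preimage resistance: when does SPR imply PRE? ASIACRYPT 2019.
- [CW26] S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
- [DHW26] D. Dmitriev, Z. Huang, Y. Wei. Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008.
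- [DLC+23] V. De Bortoli, G.-H. Liu, T. Chen, E. Theodorou, W. Nie. Augmented bridge matching. arXiv:2311.06978.
- [Gat+24] I. Gat et al. Discrete flow matching. NeurIPS 2024.
- [GDKZ24] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 2024.
- [GJP+24] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML 2024.
- [GPV08] C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC 2008.
- [HIKR23] S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin. Additive randomized encodings and their applications. CRYPTO 2023.
- [IKOS06] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.
- [IN96] R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 1996.
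- [Lip+23] Y. Lipman et al. Flow matching for generative modeling. ICLR 2023.
- [MM11] D. Micciancio, P. Mol. Pseudorandom knapsacks and the sample complexity of LWE search-to-decision reductions. CRYPTO 2011.
- [MR07] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.
- [Mul26] G. Mulcahy. Noising-denoising by large temperature Schrödinger bridges. arXiv:2608.25094.
- [MV25] A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028.
- [PCRD26] L.-T.-N. Pham, G. Conforti, Z. Ren, A. Durmus. Discrete flow matching: convergence guarantees under minimal assumptions. arXiv:2605.08882.
- [Poo+23] A.-A. Pooladian et al. Multisample flow matching: straightening flows with minibatch couplings. ICML 2023.
- [SDCD23] Y. Shi, V. De Bortoli, A. Campbell, A. Doucet. Diffusion Schrödinger bridge matching. NeurIPS 2023.
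- [Ton+24] A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.
- [Wan+26] Z. Wan et al. Corrected samplers for discrete flow models. arXiv:2601.22519.

## A Bridge Estimates and Weak Couplings

**Bridges.** Let $\lambda$ be the total jump rate of one coordinate under $q$. Put $P_s=p_s(0,0)$ and $\rho_s=p_s(0,1)/P_s$. For both walks the forward equation gives $P_s'=\lambda(p_s(0,1)-P_s)$, so $\rho_s=1+(\log P_s)'/\lambda$.

We also have $P_s=\frac1m\sum_ke^{-\lambda_ks}$, where the $-\lambda_k$ are the eigenvalues of the walk. This function is strictly log-convex. Hence
$$\rho_s\text{ is strictly increasing},\qquad1-\rho_s\ge ce^{-\gamma s}. \tag{6}$$

Write $s=tT$ and $s'=(1-t)T$. By (1), the means of $\chi$ under $K_t(\cdot|a,b)$ for $(a,b)=(1,1),(0,0),(0,1),(1,0)$ are $\kappa_t,-\kappa_t,\omega_t,-\omega_t$, where
$$\kappa_t=\frac{P_sP_{s'}(1-\rho_s\rho_{s'})}{P_T},\qquad\omega_t=\frac{P_sP_{s'}(\rho_s-\rho_{s'})}{\rho_TP_T}. \tag{7}$$
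By (6), $\kappa_t>0$, the sign of $\omega_t$ is that of $t-\frac12$, and $\kappa=\kappa_{1/2}\ge ce^{-\gamma T/2}$.

For $s\ge1/4$ we have $p_s\ge c$ and $|p_s-\frac1m|+|\partial_sp_s|\le Ce^{-\gamma s}$. Consequently, if $T|t-\frac12|\le\frac14$, then
$$K_t\ge c,\qquad\big|\log(K_t/K_{1/2})\big|\le CT\,|t-\tfrac12|\,e^{-\gamma T/2}. \tag{8}$$

**Weak couplings.** Apply the same randomized experiment to endpoints drawn from $\pi$ and from $\mu_0\otimes\mu_1$. By data processing, every event $E$ satisfies
$$\mathbb P_\pi(E)\le\frac{\mathrm{KL}(\pi|\mu_0\otimes\mu_1)+\log2}{\log\big(1/\mathbb P_{\mu_0\otimes\mu_1}(E)\big)}. \tag{9}$$
An event that is negligible under the independent coupling thus has probability $o(1)$ under any weak coupling.

## B Technical Proofs

### B.1 Proof of Lemma 1

Write $A=(A_0|A')$ and $e=(e_0,e')$. Put $Y=A'e'+(2e_0-1)A_0$. The map $(A,e)\mapsto(A',Y,e)$ is a bijection, efficient in both directions. So $(A',Y)$ is uniform and independent of $e$, and
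$$\mathcal N=\#\{z\in\{0,1\}^M:A'z=Y\}.$$

**(i)** The events $\{A'z=Y\}$ are pairwise independent, each with probability $Q^{-n}$. Hence $\mathbb E\mathcal N=\zeta$ and $\mathbb E[\mathcal N(\mathcal N-1)]\le\zeta^2$. This gives the variance bound, and also $\mathbb P(\mathcal N=1)\ge\zeta-\zeta^2\ge3/16$.

The number of preimages $\tilde e\ne e$ of $H$ with $\tilde e_0=e_0$ has mean at most $1/2$. It is therefore at most $3$ with probability at least $7/8$. Both events occur with probability at least $1/16$. Given $(A,H)$, the vector $e$ is uniform among the preimages, so $\mathrm{Var}(e_0|A,H)\ge4/25$ when they do.

**(ii)** The law of $(A',A'z)$, with $z$ uniform in $\{0,1\}^M$, has density $\mathcal N/\zeta$ with respect to the uniform law of $(A',Y)$. This density has second moment at most $5$. By Cauchy–Schwarz, a circuit that finds a binary preimage with probability $\theta$ under the first law does so with probability at least $\theta^2/5$ under the second. A preimage $z$ of a uniform $Y$ gives the solution $(z,-1,0)$ in H1. So $z\mapsto A'z$ is one-way.

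We now use the search-to-decision theorem for knapsacks ([MM11], extending [IN96]): *for a prime $Q\le n^{O(1)}$ and uniform binary inputs, if $z\mapsto A'z$ is one-way, then $(A',A'z)$ is indistinguishable from uniform.* Since $H=e_0A_0+A'e'$, claim (ii) follows.

**(iii)** Given a challenge $(A',Y)$, draw $e$, reconstruct $A$ and output $f(A,e)$. The advantage of this test between the two laws above is $|\mathbb E[f(A,e)(\mathcal N/\zeta-1)]|$, which is therefore negligible. ∎

### B.2 Proof of Lemma 2

**One port.** Let $a,b$ be independent and uniform in $\{0,1\}^N$, and let $Z=\langle g,a\rangle$. Given $a+b$, the bits $a_k$ with $a_k+b_k=1$ are independent and fair. For $\xi\ne0$ in $\mathbb Z_Q$ this gives
$$\mathbb E\Big|\mathbb E\big[e^{2\pi\mathrm i\xi Z/Q}\,\big|\,a+b\big]\Big|=\prod_k\frac{1+|\cos(\pi\xi g_k/Q)|}2\le0.86^{\log^2n}.$$
For the inequality, repeated doubling shows that some $2^l\xi/Q$ with $l\le\log_2Q$ is at distance at least $1/4$ from the integers. By Fourier inversion, $\mathbb E\,|\mathbb P(Z=z\,|\,a+b)-1/Q|$ is negligible for every $z$.

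The law of $\mathrm{Enc}(z)+\mathrm{Enc}(z')$ is the normalization of the measure
$$\sigma\mapsto\mathbb P(a+b=\sigma)\;\mathbb P(Z=z\,|\,a+b=\sigma)\;\mathbf 1\{\langle g,\sigma\rangle=z+z'\},$$
whose mass is $(1+o(1))Q^{-2}$. Replacing the middle factor by $1/Q$ changes this measure negligibly and leaves a measure that depends only on $z+z'$. So $\mathrm{Enc}(z)+\mathrm{Enc}(z')$ determines $z+z'$, and its law is negligibly far from that of $\mathrm{Enc}(z+z')+\mathrm{Enc}(0)$.

**One wire.** If the source values are $(z,\bar z)$, the port sums are $(z+\tau,\bar z-\tau)$. This is a uniform pair with total $z+\bar z$.

**All wires.** By (4), the totals are $A_{ij}$,
$$\Delta_{ij}=v_{i-1,j}-v_{ij}\qquad\text{and}\qquad\Gamma_{ij}=w_{ij}+A_{ij}v_{ij}-w_{i,j+1}.$$
Telescoping gives
$$H_i=\sum_j\Gamma_{ij}+\sum_jA_{ij}(\Delta_{1j}+\dots+\Delta_{ij}). \tag{10}$$
This proves the first claim.

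Given $(A,e)$, the map $v\mapsto\Delta$ is a bijection. Given also $v$, so is $(w_{ij})_{1\le j\le M}\mapsto(\Gamma_{ij})_{0\le j<M}$ for each $i$. Hence $(\Delta,\Gamma)$ is uniform among the solutions of (10), a set that depends only on $(A,H)$.

The map $\mathrm{Sim}$ samples such a solution, then the port sums, then their encodings. It sets the probe entry to its third argument. The errors from the polynomially many ports add up to a negligible amount. ∎

### B.3 Proof of Lemma 3

At $t=1/2$, the mean of $\bar\chi_k$ is $(\Sigma_k-1)\kappa$ by (7). By (8) and $\kappa\ge ce^{-\gamma T/2}$, this mean moves by at most $\kappa/8$ when $T|t-\frac12|\le\delta_0$, for a small constant $\delta_0$. Hoeffding's inequality bounds the probability of a further deviation $\kappa/8$ by $2e^{-cL\kappa^2}\le2e^{-c\log^2n}$. A union bound over blocks gives (i).

For (ii), the means (7) are continuous and nonzero on the compact sets $[0,\frac12-\delta]$ and $[\frac12+\delta,1]$. Their signs are those of $2\alpha_k-1$ and $2\beta_k-1$ respectively. Hoeffding's inequality applies again.

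Altering one coordinate changes a block average by at most $2/L$. This is smaller than the remaining margin in both cases, which gives (iii). ∎

### B.4 Proof of Lemma 4: Forgetting

**Step 1: the readouts are conserved.** For $x\sim y$ differing in coordinate $i$, equations (1) and (2) give
$$\mu_t(x)\,u_t^{\mathrm M}(x,y)=\mathbb E\Big[\frac{p_t(X_0^i,x^i)\,p_{1-t}(y^i,X_1^i)}{p_1(X_0^i,X_1^i)}\prod_{j\ne i}K_t(x^j|X_0^j,X_1^j)\Big].$$
The fraction is at most $C$. In particular, $X^{\mathrm M}$ makes finitely many jumps on $[0,1]$.

For any function $\phi$, the expected rate of jumps that change $\phi(X_t^{\mathrm M})$ is then at most
$$C\sum_i\mathbb P\big(\text{altering coordinate $i$ of $X_t^{\mathrm I}$ can change }\phi\big).$$
We integrate in time and apply Lemma 3. Except with negligible probability, $\mathrm{bit}(X_t^{\mathrm M})$ is constant on $[0,\frac12-\delta_0]$ and on $[\frac12+\delta_0,1]$, and $\mathrm{sum}(X_t^{\mathrm M})$ is constant on $[\frac12-\delta_0,\frac12+\delta_0]$.

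On this event,
$$(\alpha^-,\beta^-)=(\mathrm{bit},\,\mathrm{sum}-\mathrm{bit})(X^{\mathrm M}_{1/2-\delta_0}),\qquad(\alpha^+,\beta^+)=(\mathrm{sum}-\mathrm{bit},\,\mathrm{bit})(X^{\mathrm M}_{1/2+\delta_0}).$$
Since $X^{\mathrm M}$ and $X^{\mathrm I}$ have the same marginals, Lemma 3 gives all claims except the last.

**Step 2: a reliable memory has small Dirichlet form.** Put
$$F=\alpha_\star^-,\qquad G=(\mathrm{sum}-\mathrm{bit})(X^{\mathrm M}_{1/2+\delta_0})_\star,\qquad\theta=\mathbb E(F-G)^2 .$$
By Step 1, $\theta$ differs negligibly from the probability of a flip.

Let $X=X^{\mathrm M}_{1/2}$ and $X'=X^{\mathrm M}_{1/2+1/d_0}$. Define $f(X)=\mathbb E[F|X]$ and $\tilde f(X')=\mathbb E[G|X']$. By the Markov property, the three terms $F-f(X)$, $f(X)-\tilde f(X')$ and $\tilde f(X')-G$ are orthogonal. Each therefore has second moment at most $\theta$.

On $[\frac12,\frac34]$, all rates between neighbors lie in $[c,C]$, by (2). Hence
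$$\mathbb P(X'=x|X=x)\ge c,\qquad\mathbb P(X'=y|X=x)\ge c/d_0\quad\text{for }y\sim x .$$
With $\mu=\mu_{1/2}$, it follows that
$$\sum_x\mu(x)\big(f(x)-\tilde f(x)\big)^2\le C\theta,\qquad\sum_{x\sim y}\mu(x)\big(f(x)-\tilde f(y)\big)^2\le Cd_0\theta .$$
By (8), $\mu(x)\le C\mu(y)$ for neighbors. Each state has at most $Cd_0$ neighbors. Writing $f(x)-f(y)=(f(x)-\tilde f(y))+(\tilde f(y)-f(y))$, we obtain
$$\sum_{x\sim y}\mu(x)\big(f(x)-f(y)\big)^2\le Cd_0\theta. \tag{11}$$

**Step 3: the Poincaré inequality.** By (3), the law of $X^{\mathrm I}_{1/2}$ given $\Sigma$ is a product. Each factor is one of three fixed positive laws on the connected graph $\mathbb Z_m$. The Poincaré inequality tensorizes, so $\mathbb E\,\mathrm{Var}(f(X_{1/2}^{\mathrm I})|\Sigma)$ is at most $C$ times the left side of (11).

Put $\psi(\Sigma)=\mathbb E[f(X^{\mathrm I}_{1/2})|\Sigma]\in[0,1]$, extended by zero off the support. Lemma 3 gives
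$$\mathbb E\big(f(X)-\psi(\mathrm{sum}(X))\big)^2\le Cd_0\theta+\mathrm{negl}.$$
Since $\mathbb E(F-f(X))^2\le\theta$, the same bound holds with $F$ in place of $f(X)$.

By Step 1, $(F,\mathrm{sum}(X))$ has the law of $(e_0,\Sigma)$ up to negligible error. The event $\{\Sigma_\star=1\}$ has probability $1/2$ and is independent of $(A,e)$. Lemmas 2 and 1(i) therefore give
$$Cd_0\theta\ge\mathbb E\,\mathrm{Var}(e_0|A,H,\Sigma_\star)-\mathrm{negl}=\tfrac12\,\mathbb E\,\mathrm{Var}(e_0|A,H)-\mathrm{negl}\ge\tfrac1{200}-\mathrm{negl}.\qquad∎$$

### B.5 Proof of Theorem 1

Consider an input–output pair $(x,x')$. Let $Z_r=\mathcal N-\zeta$ be computed from the data $(A,e)$ in copy $r$ of $x$. Let $J_r$ be the indicator that $\mathrm{bit}(x)_\star=\mathrm{bit}(x')_\star$ in that copy. We separate the two laws with the statistic
$$W=\frac1R\sum_{r=1}^RJ_rZ_r .$$
Under both laws $x\sim\mu_0$. The $Z_r$ are thus independent and centered, with $\mathbb EZ_r^2\le1$.

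**Under DFM.** The score factorizes over copies, so the copies of $X^{\mathrm M}$ are independent. Consider one of them. By Lemma 4, outside a negligible event, the two pairs $(\alpha^\pm,\beta^\pm)$ lie in the support of $\nu_0\otimes\nu_1$ and have the same sum, and $J_r=\mathbf 1\{\alpha_\star^-=\beta_\star^+\}$. Considering the probe sums $0,1,2$ in turn gives
$$J_r=\mathbf 1\{\alpha_\star^-=\beta_\star^-\}+\mathbf 1\{\alpha_\star^+\ne\alpha_\star^-\}.$$

Under $\nu_0\otimes\nu_1$, the first indicator is independent of the source string, so it is uncorrelated with $Z_r$. If the second indicator equals $1$, Lemma 2 shows that $\alpha^+$ encodes a preimage of the same $H$, under the same $A$, with the opposite bit $e_0$. Then $\mathcal N\ge1$ and $Z_r\ge1/2$.

Negligible events contribute negligibly, by Cauchy–Schwarz. Lemma 4 thus gives, for a constant $c_1>0$,
$$\mathbb EW\ge c_1/d_0,\qquad\mathrm{Var}\,W\le1/R .$$

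**Under $\mathcal A$.** Let $r\ne r'$, and fix all copies of the input other than $r$. Then $J_rJ_{r'}$ is an efficient randomized function of the data $(A,e)$ of copy $r$. By Lemma 1(iii), the conditional expectation of $J_rJ_{r'}Z_r$ is negligible. The bound is uniform, because the worst indices and the worst conditioning can be built into the circuit.

Multiplying by $Z_{r'}$ and averaging shows that all off-diagonal terms of $\mathbb EW^2$ are negligible. Hence $\mathbb EW^2\le1/R+\mathrm{negl}$.

By Chebyshev's inequality, the event $\{W\ge c_1/(2d_0)\}$ has probability $1-O(d_0^2/R)$ under DFM and $O(d_0^2/R)$ under $\mathcal A$. By (5), $d_0^2/R\le Cn^9/d\to0$. ∎

### B.6 Proof of Theorem 2

Choose $\delta\le\delta_0$ with $8\Lambda\delta<\kappa/4$. All readouts below refer to the first copy. Let $V$ be the set of states $x$ for which $(\mathrm{sum}(x)-\mathrm{bit}(x),\mathrm{bit}(x))$ lies in the support of $\nu_0\otimes\nu_1$. By Lemma 3, $\mu_{t'}(V)=1-\mathrm{negl}$ for every coupling.

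It suffices to show that $\mu_t\Phi(V)=o(1)$, since
$$\|\mu_t\Phi-\mu_{t'}\|_{\mathrm{TV}}\le\|\mu_t-\hat\mu\|_{\mathrm{TV}}+\|\hat\mu\Phi-\mu_{t'}\|_{\mathrm{TV}} .$$

First take the independent coupling, and draw $X'\sim\Phi(X_{1/2}^{\mathrm I},\cdot)$. Since $t'-t\le2\delta$, a Poisson tail bound shows that at most $4\Lambda\delta L$ coordinates change in each block, except with negligible probability. Each block average then moves by less than $\kappa/4$. By Lemma 3(i), $\mathrm{sum}(X')=\Sigma$.

If also $X'\in V$, then $\mathrm{sum}(X')-\mathrm{bit}(X')$ encodes a binary $\tilde e$ with $A\tilde e=H$, by Lemma 2. So, up to negligible error, $\mathbb P(X'\in V)$ is at most the probability that this efficient procedure finds a preimage of $H$.

By (3) and Lemma 2, the state $X_{1/2}^{\mathrm I}$ can be generated efficiently from $(A,e_0,H)$, up to negligible error. By Lemma 1(ii), replacing $H$ by a uniform $U$ changes the success probability negligibly. A success then gives the kernel vector $(\tilde e,-1)$ of the uniform matrix $(A|U)$. By H1, $\mathbb P(X'\in V)$ is negligible.

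For $|t-\frac12|\le1/d$, estimate (8) gives $\mu_t\le C\mu_{1/2}$, so $\mu_t\Phi(V)$ is also negligible. Finally, (9) gives $\mu_t\Phi(V)=o(1)$ for every weak coupling. ∎

The proof uses the bridge only through (3), Lemma 3 and $\mu_t\le C\mu_{1/2}$. All three hold for the noiseless path, where $\kappa_t=1$ and $\omega_t=2t-1$.

### B.7 Proof of Theorem 3

**Lower bound.** Fix $t$ with $T|t-\frac12|\le n^{-3}$, and put $\rho=\rho_{(1-t)T}$. Let $\theta_r$ be the posterior probability, under $\pi$ and given $X_t^{\mathrm I}$, that $\beta_\star=1$ in copy $r$.

Let $S_r$ be the set of coordinates in the probe block of copy $r$ whose current symbol is $0$. By (8), $|S_r|\ge cL$ except with negligible probability. By (2), the score of the move $0\to1$ at any $i\in S_r$ is
$$\rho+\theta_r(\rho^{-1}-\rho).$$
Clip the corresponding network outputs to $[\rho,\rho^{-1}]$, which can only decrease the loss. Define $\hat\theta_r\in[0,1]$ by equating their average with $\rho+\hat\theta_r(\rho^{-1}-\rho)$, and set $\hat\theta_r=0$ if $S_r$ is empty.

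For $a,b\in[\rho,\rho^{-1}]$ we have $b\,\varphi(a/b)\ge c(a-b)^2$. By (6), $L(\rho^{-1}-\rho)^2\ge c$. Jensen's inequality therefore gives
$$\ell_t(\hat u)\ge cT\sum_r\mathbb E(\hat\theta_r-\theta_r)^2-\mathrm{negl}. \tag{12}$$
We now compare two rules for guessing the $R$ target probes, first under the independent coupling.

*An unrestricted rule.* Read $\Sigma$ using Lemma 3. If $\Sigma_\star\ne1$, the probe is known. It is also known if all binary preimages of $H$ have the same bit $e_0$. Otherwise, toss a coin. The error probability is at most $\frac14\mathbb P(\mathcal N\ge1)+\mathrm{negl}\le\frac18+\mathrm{negl}$. By independence and (5), this rule makes at most $0.14R$ errors, except with negligible probability.

*The efficient rule $\mathbf 1\{\hat\theta_r\ge1/2\}$.* Let $\eta$ be the total variation distance between the block laws $K_t(\cdot|0,1)^{\otimes L}$ and $K_t(\cdot|1,0)^{\otimes L}$. By (3), (8) and Pinsker's inequality, $\eta\le Cn^{-3}\log n$. Write each law as a mixture of their normalized minimum, with weight $1-\eta$, and a remainder. The minimum can be sampled efficiently by rejection.

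To realize these mixtures, give every block an independent coin that shows heads with probability $\eta$. Blocks with $\Sigma_k=1$ use the remainder on heads, and the other blocks ignore their coin. Call a copy *exposed* if one of its coins shows heads. This has probability at most $B\eta=o(1)$.

The state of an unexposed copy is an efficient randomized function of $\Sigma$. Replace $\Sigma$ by $\mathrm{Sim}(A,U,e_0+\beta_\star)$ in the unexposed copies, one at a time, with the other copies held fixed. By Lemmas 2 and 1(ii), this changes the probability of making at least $0.24R$ errors only negligibly.

After the replacement, consider the unexposed copies with $\Sigma_\star=1$. Their target probes are fair bits, independent of each other and of the network's input. The number of errors thus dominates a binomial variable with parameters $R$ and $\frac14-o(1)$. It is at least $0.24R$ except with negligible probability.

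*Conclusion.* By (9), both error bounds hold with probability $1-o(1)$ under $\pi$. The Bayes rule under $\pi$ does at least as well in expectation as the unrestricted rule. The error probability of $\mathbf 1\{\hat\theta_r\ge1/2\}$ exceeds the Bayes error by at most $2\,\mathbb E|\hat\theta_r-\theta_r|$. Hence
$$\sum_r\mathbb E|\hat\theta_r-\theta_r|\ge0.04R$$
for large $d$. By (12) and Cauchy–Schwarz, $\ell_t(\hat u)\ge cTR$, uniformly on the window.

The window has length $2/(Tn^3)$. On a grid of mesh at most $d^{-\varepsilon}$, the steps starting in it have at least half this total length. By (5), the integral and the grid sum are both at least
$$c\,de^{-\gamma T}/n^6\ge d^{1-\varepsilon}e^{-\gamma T}.$$

**Upper bound.** Both $u^{\mathrm M}_t$ and $u_t^{\mathrm D}$ are averages of the ratios in (2). For $t\le1/2$, these ratios are bounded below and equal $1+O(e^{-\gamma(1-t)T})$. Therefore
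$$\int_0^{1/2}\ell_t(u^{\mathrm D})\,\mathrm dt\le CdT\int_0^{1/2}e^{-2\gamma(1-t)T}\,\mathrm dt\le Cde^{-\gamma T}.$$

On $[\frac12,1]$, let $\mathbf P$ be the law of the interpolant. Let $\mathbf D$ be the time reversal of the reference walk started from $\mu_1$, which has rates $Tq\,u_t^{\mathrm D}$. By reversibility, both laws are mixtures of the same bridges. Their relative entropy thus equals that of their endpoint laws, and convexity gives
$$\mathrm{KL}(\mathbf P|\mathbf D)\le\sum_i\mathbb E\,\mathrm{KL}\big(K_{1/2}(\cdot|X_0^i,X_1^i)\,\big|\,p_{T/2}(X_1^i,\cdot)\big)\le Cde^{-\gamma T}.$$
In the last step, each likelihood ratio is $p_{T/2}(a,z)/p_T(a,b)=1+O(e^{-\gamma T/2})$, and we used $\mathrm{KL}\le\chi^2$.

Girsanov's formula bounds $\mathrm{KL}(\mathbf P|\mathbf D)$ below by the time-integrated divergence between the jump intensities of $\mathbf P$, in its own filtration, and $Tq\,u_t^{\mathrm D}$. The conditional mean of these intensities given the current state is $Tq\,u_t^{\mathrm M}$. Jensen's inequality then gives $\int_{1/2}^1\ell_t(u^{\mathrm D})\,\mathrm dt\le\mathrm{KL}(\mathbf P|\mathbf D)$. ∎

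### B.8 Proof of Proposition 1

Call a bit of a port *spare* if its weight in $g$ is zero. In each copy, draw $\alpha$ and $\beta$ independently. In each port, overwrite the spare bits of $\beta$ by those of $\alpha$, XORed with the binary expansion of the target value of that port. The spare bits of $\alpha$ are uniform and independent of everything else, so $\beta$ still has law $\nu_1$.

Let $Y$ be $\alpha$ for $t<\frac12-\delta_0$, let it be $\Sigma$ for $|t-\frac12|\le\delta_0$, and let it be $\beta$ afterwards. In each case the posterior marginals of $\beta$ given $(Y,X_t^{\mathrm I})$ are efficiently computable.

- Given $\alpha$, the target tiles are independent, and the dynamic program of Section 3.2 applies.
- Given $\Sigma$, the parities at the spare bits reveal all target port values. These determine all source port values, and hence both probes. The ports are then independent, each with one constraint on a weighted sum.
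- Given $\beta$, there is nothing to compute.

The network reads $Y$ using Lemma 3 and outputs the expectation (2) conditioned also on this value. It outputs $1$ if the value is impossible.

The ratios in (2) lie in $[c(1-t),C/(1-t)]$ [PCRD26, proof of Lemma 1], and the readout fails with negligible probability. For each move, therefore, $\mathbb E(\hat u_t-u_t^{\mathrm M})^2\le(1-t)^{-2}\,\mathrm{negl}$. The claim follows from $b\,\varphi(a/b)\le(a-b)^2/b$ by summing over the at most $md$ moves. ∎
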